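# WHEN REPETITION SETTLES: A SHORT PROOF OF TRANSFORMER CONVERGENCE UNDER REPEATED EVIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repetition convergence is the existence of limiting hidden states in a rotary Transformer when one block of its prompt is repeated indefinitely. It supplies the reference point for a recent method of attributing evidence resistance to model components. The existing proof expands attention weights into trigonometric polynomials, treats the first layer separately, and carries two coupled hypotheses through the remaining layers. We give a short proof with one induction hypothesis and one averaging lemma. The hypothesis asks for convergence after *every* suffix, so it also covers positions inside the repeated block. The lemma handles the attention sums, which satisfy a linear recurrence when viewed as functions of the query vector. The argument proves the full theorem and uses only orthogonality of the positional rotation and continuity of the position-wise maps.

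## 1 INTRODUCTION

Repeating an assertion in a prompt is a controlled way to study how a language model responds to context. The input is $yx^Nz$, consisting of a prefix $y$, then $N$ copies of a block $x$, then a suffix $z$. For decoder-only Transformers with rotary position embeddings (RoPE; Su et al., 2024), the hidden state at each suffix token converges at every layer as $N\to\infty$. This is the main theorem of *When Evidence Fails to Persuade* (Anonymous, 2026, Theorem D.6), where it provides the limiting reference for Contextual Shift Attribution. It also appears in Hu et al. (2026, Theorem 3.6).

A proof faces two obstacles. Rotary attention weights keep oscillating with distance, so only their averages can be expected to converge. Also, above the first layer, different copies of $x$ have different keys and values. The existing proof meets the first obstacle with trigonometric expansions, and the second with an auxiliary induction on approximate periodicity. *Is there a single property that implies convergence and passes directly through a layer?*

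We show that convergence for all suffixes is such a property. The $j$-th token of copy $N+1$ is the last token of $yx^Nx_1\cdots x_j$, so a position in the repeated region is itself a suffix position. Our contributions are the following.

- **One Induction Hypothesis.** Quantifying over suffixes removes the separate treatment of periodicity. The induction starts at the token embeddings, where it is trivial.
- **One Attention Identity.** We store the numerator and denominator of softmax attention as one function of the query vector. Appending tokens rotates this function and adds a convergent term. Applying this identity to $x$ and then to $z$, with an averaging lemma in between, completes the induction.
- **The Full Statement.** We cover every depth, prefix, block, suffix position and choice of RoPE frequencies. The boundedness and Lipschitz hypotheses of the original theorem are not used.

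## 2 Related Work

**Transformers on Long and Repeated Inputs.** The closest work, and the only proof of the full theorem that we know, is the five-stage argument outlined by Hu et al. (2026, Section 3) and written out by Anonymous (2026, Appendix D). We keep its induction over layers and its treatment of attention as a ratio of Cesàro averages. Earlier, Barbero et al. (2024) studied the collapse of representations under token repetition, and Yona et al. (2025) studied the limit for a single token repeated after a fixed prefix. Xiang (2026) bounds the difference between two runs with different prefixes and a common continuation. Blumer et al. (2026) analyze sampled generation by representing the key–value cache as an empirical measure and averaging over RoPE phases.

**Recurrent Attention and Ergodic Averages.** Treating the numerator and denominator of attention as a recurrent state is an idea of Katharopoulos et al. (2020). Sun et al. (2023) place a positional rotation in the state transition, and Mongaras & Larson (2025) derive a recurrent form of softmax attention from its Taylor series. Our recurrence is a function-valued version of these constructions. Our averaging lemma is a special case of the mean ergodic theorem of Yosida (1938) and Kakutani (1938), with a vanishing error term added. We prove it in full by the classical cluster-point argument (see also Eberlein, 1949). Our contribution is the short reduction of the multilayer theorem to this lemma.

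## 3 Characterization of Repetition Convergence

This section first writes the Transformer as a family of functions on words. It then introduces the induction hypothesis and states the results. Appendix A contains the complete proofs.

### 3.1 Transformer Computation and Component Representation

A *word* is a finite sequence of tokens. We write $|w|$ for its length, and $u\preceq w$ when $u$ is a nonempty prefix of $w$, possibly $w$ itself.

Consider a causal pre-norm Transformer with $L$ layers and $H$ heads of dimension $d_h$ per layer. For nonempty $w$, let $E_\ell(w)$ be the residual stream at the last token of $w$ after $\ell$ layers. In particular, $E_0(w)$ is the embedding of that token. By causality, the states at the successive positions of $w$ are $E_\ell(u)$ for $u\preceq w$.

Each head in layer $\ell$ computes a query, a key and a value,

$$
\big(q(w),k(w),v(w)\big)=W_{\ell,h}\,\mathrm{LN}^{\mathrm{attn}}_\ell\big(E_\ell(w)\big), \tag{1}
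$$

where the factor $d_h^{-1/2}$ is absorbed into $q$. RoPE acts at position $t$ by $R^t$, for a fixed orthogonal matrix $R$. Since $\langle R^nq,R^tk\rangle=\langle R^{n-t}q,k\rangle$, the head outputs

$$
a(w)=\frac{\sum_{u\preceq w}e^{\langle R^{|w|-|u|}q(w),\,k(u)\rangle}\,v(u)}{\sum_{u\preceq w}e^{\langle R^{|w|-|u|}q(w),\,k(u)\rangle}}. \tag{2}
$$

With $a_{\ell,1},\dots,a_{\ell,H}$ denoting the head outputs, the layer finishes with

$$
\begin{aligned}
E_{\ell+\frac12}(w)&=E_\ell(w)+W_{O,\ell}\,[a_{\ell,1}(w);\dots;a_{\ell,H}(w)],\\
E_{\ell+1}(w)&=E_{\ell+\frac12}(w)+\mathrm{FFN}_\ell\big(\mathrm{LN}^{\mathrm{ffn}}_\ell(E_{\ell+\frac12}(w))\big).
\end{aligned}\tag{3}
$$

**Assumption 3.1 (Continuity).** The maps $\mathrm{LN}^{\mathrm{attn}}_\ell$, $\mathrm{LN}^{\mathrm{ffn}}_\ell$ and $\mathrm{FFN}_\ell$ are continuous.

This is the model of Anonymous (2026). Their Assumption D.1 additionally requires bounded residual streams and Lipschitz continuity on bounded sets.

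### 3.2 Stability under Repetition

Fix a word $y$ and a nonempty word $x$.

**Definition 3.2 (Stability).** A function $g$ from nonempty words to a normed space is *stable* if $g(yx^Nz)$ converges as $N\to\infty$ for every nonempty word $z$.

A continuous function of finitely many stable functions is stable. Hence (1) and (3) preserve stability, and only (2) needs an argument.

**Proposition 3.3 (Attention preserves stability).** *Let $R$ be orthogonal. If $q$, $k$ and $v$ are stable, then so is the function $a$ in (2).*

The idea is to leave the query vector as a free variable until the last step. Each new copy of $x$ then rotates the accumulated attention sums and adds $|x|$ new terms, each of which converges.

### 3.3 Convergence of Residual Streams and Components

**Theorem 3.4 (Full Transformer convergence).** *Under Assumption 3.1, for every $\ell\in\{0,\dots,L\}$ and every nonempty word $z$, the limit $\lim_{N\to\infty}E_\ell(yx^Nz)$ exists and is finite.*

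Anonymous (2026) considers the state at the zero-based position $\tau_N=|y|+N|x|+c$, where $0\le c<|z|$. That state is $E_\ell(yx^Nz_1\cdots z_{c+1})$. Their Theorem D.6 is therefore Theorem 3.4 applied to the suffix $z_1\cdots z_{c+1}$.

**Corollary 3.5 (Components, periodicity and prefix independence).** *Under Assumption 3.1:*

1. *At each suffix token, the residual-stream contribution of every head converges, as does that of every FFN neuron with continuous activation.*
2. *At every layer, the state at the $j$-th token of the $\kappa$-th copy of $x$ converges as $\kappa\to\infty$.*
3. *The limits in Theorem 3.4 do not depend on $y$.*

Parts 1 and 2 recover Appendix D.9 and Proposition D.5 of Anonymous (2026). Part 3 agrees with the quantitative forgetting bound of Xiang (2026). It shows that a question can affect the limit only through the text of $x$ and $z$.

## 4 COMPARISON WITH THE EXISTING PROOF

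Table 1 shows what becomes of each part of the earlier argument. Apart from elementary facts about limits, our proof uses only the Arzelà–Ascoli theorem: a uniformly bounded, equicontinuous sequence of functions from a compact metric space to $\mathbb R^r$ has a uniformly convergent subsequence.

Table 1: **Correspondence between the two proofs.** References in the left column are to Anonymous (2026).

| Existing proof | Present proof |
|---|---|
| Trigonometric form of the logits and Taylor approximation of their exponentials (D.3–D.4) | Not needed |
| Geometric sums for each frequency and template index (D.5) | Lemma A.1 |
| Separate convergence theorem for the first layer (D.6) | Not needed |
| Approximate periodicity, proved at the first layer and again in the induction (D.7; D.8, Step 3) | Contained in Definition 3.2 |
| Reference copies, Lipschitz error bounds and a three-way partition of positions (D.8, Steps 1a–1c) | Identity (6) and estimate (4) |
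| A second argument for the numerator (D.5, Step 3; D.8, Step 1d) | Both sums form one function |

## 5 Conclusions

Repetition convergence holds because token embeddings are stable and every operation in a rotary Transformer layer preserves stability. For attention, this follows from a linear recurrence and an averaging lemma. Like the original theorem, the result concerns exact arithmetic, fixed RoPE frequencies and an unbounded context. It gives no rate, so it does not certify that a particular finite number of repetitions is close to the limit.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A Proof of Repetition Convergence

### A.1 Averaging a Rotated Recurrence

For a closed ball $B\subset\mathbb R^{d_h}$ centered at the origin, let $C(B)$ be the space of continuous functions $B\to\mathbb R\times\mathbb R^{d_h}$ with the supremum norm.

**Lemma A.1 (Averaging).** *Let $Q$ be orthogonal, and define operators on $C(B)$ by $Vf=f\circ Q$ and $M_N=\frac1N\sum_{n=0}^{N-1}V^n$. If $S_0,S_1,\ldots\in C(B)$ satisfy $S_{N+1}-VS_N\to b$, then $S_N/N$ and $M_Nb$ converge in $C(B)$ to the same limit.*

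*Proof.* The operator $V$ is a linear isometry, so $\|M_N\|\le1$. Put $b_n=S_{n+1}-VS_n$. Then $S_N=V^NS_0+\sum_{n<N}V^{N-1-n}b_n$, and therefore

$$
\Big\|\frac{S_N}{N}-M_Nb\Big\|\le\frac1N\Big(\|S_0\|+\sum_{n<N}\|b_n-b\|\Big)\longrightarrow0. \tag{4}
$$

It remains to show that $M_Nb$ converges. Since $Q$ preserves distances, each $M_Nb$ inherits the bound and the modulus of continuity of $b$. By Arzelà–Ascoli, a subsequence converges to some $p\in C(B)$. Cancelling common terms gives

$$
\|V^jM_Nb-M_Nb\|\le 2j\|b\|/N\qquad(j\ge0).
$$

Taking $j=1$ along the subsequence shows that $Vp=p$, so $M_Np=p$. Averaging over $0\le j<K$ shows that $M_Nb$ is within $2K\|b\|/N$ of $M_KM_Nb=M_NM_Kb$. Hence

$$
\|M_Nb-p\|\le\frac{2K\|b\|}{N}+\|M_N(M_Kb-p)\|\le\frac{2K\|b\|}{N}+\|M_Kb-p\|.
$$

Let $N\to\infty$, and then let $K\to\infty$ along the subsequence. ∎

### A.2 Proof of Proposition 3.3

*Proof.* Fix a nonempty word $z$. The queries $q_N=q(yx^Nz)$ converge to some $q_\infty$, so they lie in a closed ball $B$ centered at the origin. Define the isometry $Uf=f\circ R$ of $C(B)$.

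**Step 1. The attention sums as one function.** Define elements of $C(B)$ by

$$
f_u(\xi)=e^{\langle \xi,\,k(u)\rangle}\,\big(1,v(u)\big),\qquad S(w)=\sum_{u\preceq w}U^{|w|-|u|}f_u. \tag{5}
$$

The value of $S(w)$ at $\xi=q(w)$ is the pair (denominator, numerator) of (2). Since $B$ is compact, $f_u\in C(B)$ depends continuously on $(k(u),v(u))$, so $u\mapsto f_u$ is stable. For every fixed nonempty word $s$, it follows that

$$
S(yx^Ns)-U^{|s|}S(yx^N)=\sum_{u\preceq s}U^{|s|-|u|}f_{yx^Nu}\;\xrightarrow[N\to\infty]{}\;b_s \tag{6}
$$

for some $b_s\in C(B)$, because each of the $|s|$ summands converges. The first coordinate of $b_s$ is a sum of $|s|$ exponentials, so it has a positive minimum on $B$.

**Step 2. Appending the block.** Take $s=x$ in (6). This is the hypothesis of Lemma A.1, with $S_N=S(yx^N)$ and $Q=R^{|x|}$. Thus

$$
S(yx^N)/N\longrightarrow p:=\lim_{N\to\infty}M_Nb_x .
$$

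Each value of $M_Nb_x$ is an average of values of $b_x$. The first coordinate of $p$ is therefore at least the positive minimum from Step 1.

**Step 3. Appending the suffix.** Take $s=z$ in (6) and divide by $N$. This gives $S(yx^Nz)/N\to U^{|z|}p$ uniformly on $B$. Evaluating at $q_N\to q_\infty$, we obtain

$$
\frac1N\,S(yx^Nz)(q_N)\longrightarrow p\big(R^{|z|}q_\infty\big)=:(\mu_0,\mu_1),\qquad\mu_0>0. \tag{7}
$$

The factor $1/N$ cancels in the ratio (2), so $a(yx^Nz)\to\mu_1/\mu_0$. ∎

### A.3 Proof of Theorem 3.4

*Proof.* The function $E_0$ is stable, because $E_0(yx^Nz)$ is the embedding of the last token of $z$. Suppose that $E_\ell$ is stable. By (1) and continuity, so are $q$, $k$ and $v$ for each head of layer $\ell$. By Proposition 3.3, so are the head outputs. By (3) and continuity, so are $E_{\ell+\frac12}$ and $E_{\ell+1}$. The theorem follows by induction. ∎

### A.4 Deriving Corollary 3.5

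*Proof.* For part 1, a head's contribution is a linear function of its output, and a neuron's contribution is a continuous function of $E_{\ell+\frac12}$. Both are stable by Appendix A.3.

For part 2, the state in question is $E_\ell(yx^{\kappa-1}x_1\cdots x_j)$. Apply Theorem 3.4 with $z=x_1\cdots x_j$.

For part 3, compare two prefixes by induction on $\ell$. The limits of $E_0$ agree for every suffix. Suppose that the limits of $E_\ell$ do. Then so do those of $q$, $k$ and $v$. Running Appendix A.2 on a common ball gives the same $q_\infty$ and $b_x$ for both prefixes, and hence the same $p$. By (7) the head limits agree, and by (3) so do the limits of $E_{\ell+1}$. ∎
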